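# MINIMAX ACCURACY OF CONE RATIO DATA ENVELOPMENT ANALYSIS AND THE GEOMETRY OF ITS CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately efficiency can be measured under arbitrary convex cones of multipliers. The technology is convex, has constant returns to scale, and has its multipliers in the given cones. Input and output mixes are arbitrary, there is no measurement error, and the efficiencies are independent and lie within $t$ of one with probability at least $\lambda t$. For the mean absolute error of the scores, the cone ratio model is minimax to within a factor 32, for all cones, dimensions and sample sizes.

The error is governed by a counting function, which we evaluate up to a factor exponential in the dimension. It is given by square roots of covering numbers in Hilbert's projective metric, summed over the input cone and maximized over the output cone. Hence uniformly consistent measurement is possible exactly when the input cone has finite projective diameter, whatever the output cone. An estimator that knows $\lambda$ but not the cones attains the same bound at the cost of a factor $O((m+s)\log^2 n)$ in the number $n$ of units, where $m$ and $s$ count inputs and outputs.

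**KEY WORDS:** Data Envelopment Analysis; Cone Ratio Models; Minimax Risk; Hilbert's Projective Metric; Approximate Pareto Sets

## 1. Introduction

We determine the worst-case accuracy of the following cone ratio model of Charnes, Cooper, Wei and Huang [1], and show that no other method improves on it by more than an absolute factor:

$$
(CR)\quad\begin{cases}\hat\theta_j=\sup\ u^Ty_j/v^Tx_j\\ \text{s.t. } u^Ty_l\le v^Tx_l,\quad l=1,\dots,n,\\ \qquad v\in V,\ u\in U,\end{cases}
$$

where

- $V\subset E^m$ and $U\subset E^s$ are the cones of input and output multipliers;
- $X\subset E^m$ and $Y\subset E^s$ are the cones of admissible input and output vectors, and $(x_j,y_j)\in X\times Y$ is the $j$th decision making unit (DMU);
- $v^Tx>0$ on $V\times X$, and $u^Ty>0$ on $U\times Y$.

All cones are nonempty and convex, with the origin removed. They need not be closed. In [1], $X$ and $Y$ are the interiors of the dual cones of $V$ and $U$. That paper also has a third cone $K$, and (CR) is the case $K=E^n_+$. Our lower bounds apply to every estimator, and so to every other $K$. For $w=(v,u)$ we write $\rho_w(x,y)=u^Ty/v^Tx$.

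Let $(W,Z)$ stand for either $(V,X)$ or $(U,Y)$. Hilbert's projective metric on $W$ (see [7]) is

$$d(w,w')=\sup_{z\in Z}\log\frac{w^Tz}{w'^Tz}-\inf_{z\in Z}\log\frac{w^Tz}{w'^Tz}.$$

Three elementary facts will be used.

(I) The function $d$ is a pseudometric, possibly infinite, and is unchanged when either argument is rescaled. A closed ball of radius 1 in $W$ will be called a *cell*. It is cut out of $W$ by homogeneous linear inequalities, so it is a cone. Its diameter is at most 2.

(II) The *rank* of $(W,Z)$ is the dimension spanned by the functions $z\mapsto w^Tz$ on $Z$. We may pass to the spans of $W$ and $Z$ and factor out the vectors orthogonal to the other side, without changing any product $w^Tz$. Both cones then have interior points in a space whose dimension is the rank, and we call the pair *reduced*. Let $p$ and $q$ be the ranks of $(V,X)$ and $(U,Y)$, and put $k=p+q$. If $X$ and $Y$ have interior points, then $k=\dim V+\dim U$.

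(III) Let $W$ have finite diameter $\Delta$. Take $w_0\in W$ and $z_0\in Z$ with $w_0^Tz_0=1$, and put

$$W_1=\{w\in W:w^Tz_0=1\},\quad Z_1=\{z\in Z:w_0^Tz=1\},\quad \|h\|=\sup_{z,z'\in Z_1}h^T(z-z').$$

Then for $w,w'\in W_1$ and $z\in Z_1$,

$$e^{-\Delta}\le w^Tz\le e^{\Delta},\qquad e^{-\Delta}d(w,w')\le\|w-w'\|\le e^{\Delta}d(w,w').$$

Indeed, the first statement follows from $d(w,w_0)\le\Delta$. It shows that $(w-w')^Tz$ and $\log(w^Tz/w'^Tz)$ agree within a factor $e^\Delta$. These functions have the same sign and vanish at $z_0$, which gives the second statement.

We write $a\lesssim b$ if $a\le C^kb$ with an absolute constant $C$, and $a\approx b$ if also $b\lesssim a$. Let $N(Q,\varepsilon)$ be the least number of sets of $d$-diameter at most $\varepsilon$ that cover $Q$. A ball in a $j$-dimensional normed space is covered by $(1+2/t)^j$ balls of $t$ times its radius. So (III) gives, for a cell $Q$ of a pair of rank $j$ and $0<\varepsilon\le1$,

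$$N(Q,\varepsilon)\lesssim\varepsilon^{-(j-1)},\qquad N(Q,\varepsilon/2)\approx N(Q,\varepsilon).\tag{1}$$

**Definition 1:** A *technology* is given by a nonempty set $S\subset V\times U$. Its efficiency function is $\theta_S=\sup_{w\in S}\rho_w$, and its production possibility set is $\{\theta_S\le1\}$. Fix $0<\lambda\le1$. A *sample* consists of DMU's $(x_j,y_j)=(x_j,\theta_j\bar y_j)$, $j=1,\dots,n$. Here the $(x_j,\bar y_j)$ are arbitrary points of $X\times Y$ with $\theta_S(x_j,\bar y_j)=1$, and the true scores $\theta_j\in(0,1]$ are independent random variables with

$$\Pr(\theta_j>1-t)\ge\lambda t,\qquad 0\le t\le1.\tag{2}$$

No smoothness of the frontier and no distribution of the mixes is assumed. Random mixes are covered by conditioning on them.

**Definition 2:** The *risk* of an estimator $\tilde\theta$ is the supremum of $n^{-1}\sum_j\mathbb E|\tilde\theta_j-\theta_j|$ over all technologies and samples. Let $R_{CR}(n)$ be the risk of (CR), and let $R^*(n)$ be the infimum of the risks of all estimators.

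**Definition 3:** A family of DMU's $(x_j,y_j)\in X\times Y$ is *$\varepsilon$-distinguished* if there are $w_j\in V\times U$ with

$$\rho_{w_j}(x_j,y_j)=1,\qquad \rho_{w_j}(x_l,y_l)\le1-\varepsilon\quad(l\ne j).$$

Let $M(\varepsilon)$ be the supremum of the sizes of such families. For real $n>0$ put

$$r(n)=\min\Big\{1,\ \inf_{0<\varepsilon\le1/2}\Big(\varepsilon+\frac{M(\varepsilon)}{\lambda n}\Big)\Big\}.$$

**Definition 4:** Put

$$A(\varepsilon)=\inf\sum_i\sqrt{N(Q_i,\varepsilon)},\qquad B(\varepsilon)=\max_Q\sqrt{N(Q,\varepsilon)}.$$

The infimum is over finite coverings of $V$ by cells $Q_i$, and is infinite if there is none. The maximum is over the cells $Q$ of $U$.

In section 2 we prove that $r(n)/32\le R^*(n)\le R_{CR}(n)\le r(n)$. In section 3 we prove the "square root law"

$$M(\varepsilon)\approx A(\varepsilon)B(\varepsilon),\qquad 0<\varepsilon\le1/2.$$

It yields the rates of convergence, and also the number of DMU's needed to represent an infinite set of them. In section 4 we remove the need to know the cones. The tools from convex geometry are in the Appendix.

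Let $X,Y$ be the positive orthants and $V,U$ the nonnegative orthants. Then (CR) is the CCR model [2]. With one input, its risk is $\min\{1,(\lambda n)^{-2/(s+1)}\}$ up to absolute constants. With two or more inputs, every estimator has risk at least $1/32$ for every $n$. Thus inputs and outputs play different roles.

If we impose the assurance region [3] $v_i\le e^av_l$ for all $i,l$, where $a\ge1$, and leave the output multipliers free, the risk becomes

$$\min\Big\{1,\ \Big(\frac{a^{m-1}}{\lambda n}\Big)^{2/(m+s)}\Big\}\tag{3}$$

up to constants that depend on none of $m,s,a,\lambda,n$.

Earlier results concern unrestricted or fixed multipliers. Korostelev, Simar and Tsybakov [4] proved rate optimality of DEA in fixed dimension under uniform sampling. Park, Jeong and Simar [5] obtained the exponent $2/(m+s)$ and a limit law for the CCR estimator at a point, assuming a smooth frontier and a positive density. Simar and Wilson [6] showed that known prices, which correspond to a ray $V$ or $U$, lower the effective dimension. We know of no earlier minimax theory for general cones. Our results concern the average error in the worst case and give no limit laws.

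## 2. Minimax Risk and Distinguished Families of DMU's

The members of a distinguished family are super-efficient in the sense of Andersen and Petersen [10], with a margin. The function $M$ is a projective relative of the convexified packing number of [11]. The next proof trades estimation error for a count of extreme units, as do Efron [8] and Reiß and Selk [9]. The margin gives the count a deterministic bound.

**Theorem 1.** $R_{CR}(n)\le r(n)$.

Proof: Every $w\in S$ is feasible in (CR), so $\theta_j\le\hat\theta_j\le1$. Let

$$H_j=\sup\{\rho_w(x_j,\bar y_j): w\in V\times U,\ \rho_w(x_l,y_l)\le1\text{ for all }l\ne j\}\in[1,\infty],$$

and put $e_j=1-1/H_j$. Then $e_j$ is independent of $\theta_j$. Since $\hat\theta_j\le\theta_jH_j$, we have

$$0\le\hat\theta_j-\theta_j\le\hat\theta_je_j\le e_j.$$

Let $J=\{j:(1-\varepsilon)\theta_jH_j>1\}$. For $j\in J$, some multiplier pair gives DMU$_j$ a ratio above $1/(1-\varepsilon)$ and gives all other DMU's ratios at most 1. Rescaling these pairs shows that the DMU's in $J$ are $\varepsilon$-distinguished. So $|J|\le M(\varepsilon)$.

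Now $j\in J$ exactly when $\theta_j>1-(e_j-\varepsilon)/(1-\varepsilon)$. By (2),

$$\Pr(j\in J\mid e_j)\ge\lambda(e_j-\varepsilon)_+.$$

Hence $\lambda\sum_j\mathbb E(e_j-\varepsilon)_+\le M(\varepsilon)$, and the mean error is at most $\varepsilon+M(\varepsilon)/(\lambda n)$. It is also at most 1.

Q.E.D.

**Theorem 2.** $R^*(n)\ge r(n)/32$. In particular, $R_{CR}(n)\le32R^*(n)$.

Proof: Put $\varepsilon=r(n)/2$. By the definition of $r$, we have $M(\varepsilon)\ge\lambda n\varepsilon$. Take an $\varepsilon$-distinguished family $(x^a,y^a)$ with multipliers $(v^a,u^a)$, where $a=1,\dots,M_0$ and $M_0=\lceil\lambda n\varepsilon\rceil$.

We use the standard hypercube argument. Draw $\gamma_a$ independently and uniformly from $\{1-\varepsilon,1\}$, and let

$$S=\{(v^a,u^a/\gamma_a):a=1,\dots,M_0\}.$$

At $(x^a,\gamma_ay^a)$ the $a$th pair has ratio 1, and every other pair has ratio at most 1. So this point lies on the frontier.

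Assign each DMU independently and uniformly to one of these $M_0$ sites. At a site with $\gamma_a=1-\varepsilon$, let $\theta_j=1$. At a site with $\gamma_a=1$, let $\theta_j$ equal 1 with probability $\lambda\varepsilon$, and $1-\varepsilon$ otherwise. Both laws satisfy (2).

Condition on the assignment, and let DMU$_j$ be one of $n_a$ DMU's at site $a$. The data at other sites are independent of $\gamma_a$ and of the data at $a$. Consider the event that all outputs at $a$ equal $(1-\varepsilon)y^a$.

- If $\gamma_a=1-\varepsilon$, it has probability 1, and $\theta_j=1$.
- If $\gamma_a=1$, it has probability $(1-\lambda\varepsilon)^{n_a}$, and on it $\theta_j=1-\varepsilon$.

Every estimator therefore has expected error at least $\frac\varepsilon2(1-\lambda\varepsilon)^{n_a}$ at DMU$_j$. Averaging over the assignment gives

$$\frac\varepsilon2(1-\lambda\varepsilon)\Big(1-\frac{\lambda\varepsilon}{M_0}\Big)^{n-1}\ge\frac\varepsilon{16}=\frac{r(n)}{32},$$

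because $n\le M_0/(\lambda\varepsilon)$ and $(1-t)^{1/t}\ge1/4$ for $0<t\le1/2$.

Q.E.D.

Note: The bound does not come from ignorance of the law of the scores. If $\lambda=1$ and the $\theta_j$ are known to be uniform on $(0,1]$, the same construction gives $r(n)/64$. One integrates the difference between the two possible values of $\theta_j$ over the common range $(0,1-\varepsilon]^{n_a}$ of the output levels.

## 3. The Square Root Law, Rates of Convergence and Finite Reference Sets

The upper bound holds for a larger class of families. Write $\rho_{jl}=\rho_{w_j}(x_l,y_l)$.

**Lemma 1.** Let $0<\varepsilon\le1/2$. Suppose that a finite family of DMU's in $X\times Y$, with multipliers $w_j=(v_j,u_j)\in V\times U$, satisfies

$$\rho_{jj}=1,\qquad\rho_{jl}\le1,\qquad\min(\rho_{jl},\rho_{lj})\le1-\varepsilon\quad(j\ne l).\tag{4}$$

Then its size is $\lesssim A(\varepsilon)B(\varepsilon)$.

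Proof: It suffices to show that if all $v_j$ lie in one cell $Q$, then the size $M_Q$ of the family is $\lesssim\sqrt{N(Q,\varepsilon)}\,B(\varepsilon)$.

Choose $v_0\in Q$ and $x_0\in X$ with $v_0^Tx_0=1$. Rescale each $(v_j,u_j)$ and each $(x_j,y_j)$ so that $v_j^Tx_0=v_0^Tx_j=1$. This changes no ratio. By (III) and (4),

$$e^{-2}\le v_j^Tx_l\le e^2,\qquad0<u_j^Ty_l\le e^2.$$

Put $\xi_j=(v_j-v_0,\,u_j)$ and $\eta_j=(x_0-x_j,\,y_j)$. Then

$$\xi_j^T\eta_l=1-(1-\rho_{jl})\,v_j^Tx_l.$$

So for $t,t'\in[1/2,1]$,

$$(t\xi_j-t'\xi_l)^T(t\eta_j-t'\eta_l)\ge(t-t')^2+\frac{\varepsilon}{4e^2}\,\mathbf 1_{j\ne l}.$$

Let $t$ run through a grid of spacing $\sqrt\varepsilon/2$. We obtain at least $M_Q/\sqrt\varepsilon$ pairs $(t\xi_j,t\eta_j)$, and the left side is at least $\varepsilon/30$ for any two of them.

Let $F=\operatorname{conv}\{0,\,v_j-v_0\}$ and $G=\operatorname{conv}\{0,\,u_j\}$, with the seminorms

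$$\|h\|'=\max_l|h^T(x_0-x_l)|,\qquad\|u\|''=\max_l|u^Ty_l|.$$

Let $N_F$ and $N_G$ be their covering numbers at scale $\varepsilon$. Apply Lemma A1(i) of the Appendix to $(F-F)\times(G-G)$ and $\operatorname{conv}\{\pm\eta_l\}$, and use fact (IV) there to replace the difference bodies by $F$ and $G$. This gives

$$M_Q/\sqrt\varepsilon\lesssim\sqrt{N_FN_G}.\tag{5}$$

By (III), $N_F\lesssim N(Q,\varepsilon)$.

To bound $N_G$, let $o$ be a center of $G$ as in (IV). Then $G$ is covered by $\lesssim1$ translates of $G'=o+\frac14G_o$. For $u\in G'$ we have $o\pm4(u-o)\in G$, and hence

$$|(u-o)^Ty|\le\tfrac14\,o^Ty\qquad\text{for all }y\in Y.$$

Thus $G'$ lies in the cell of $U$ centered at $o$, which is covered by at most $B(\varepsilon)^2$ sets of $d$-diameter at most $\varepsilon$. Divide each of these, within $G'$, into at most $2/\varepsilon$ parts on which $\log u^Ty_1$ varies by at most $\varepsilon$. Two points of one part satisfy $|\log(u^Ty/u'^Ty)|\le2\varepsilon$ on $Y$, so $\|u-u'\|''\le2e^2\varepsilon$.

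Therefore $N_G\lesssim B(\varepsilon)^2/\varepsilon$. Substitution in (5) proves the claim.

Q.E.D.

For the lower bound we construct a family in each cell and then join the families of different input cells. The joining step plays the volume of a body against that of its polar, an idea used for polytope approximation in [14] and [16].

We shall twice use the following coloring fact. A finite directed graph with at most $D$ arcs leaving each node can be properly colored with $2D+1$ colors, because every subgraph has a node with at most $2D$ neighbors.

**Lemma 2.** Let $V$ have finite diameter and $0<\varepsilon\le1/2$. There are $\gtrsim A(\varepsilon)$ pairs $(v_a,x_a)\in V\times X$ with

$$v_a^Tx_a=1,\qquad v_a^Tx_b\ge\frac1{1-\varepsilon}\quad(a\ne b).\tag{6}$$

Proof: Let $(V,X)$ be reduced. Take a maximal set of points $\bar v_i\in V$ with mutual distances above 1. The cells $Q_i$ centered at them cover $V$. By (III) they are finite in number, and each has interior points in $E^p$.

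Apply Lemma A2 to $(Q_i,X)$, and call the resulting base pair $(v_i,x_i)$. In the notation of that lemma put

$$v_{ia}=\frac{v_i+h_a}{\sqrt{1-|\zeta_a|^2}},\qquad x_{ia}=\frac{x_i-g_a}{\sqrt{1-|\zeta_a|^2}}.$$

There are $\gtrsim\sqrt{N(Q_i,\varepsilon)}$ such pairs, and $v_{ia}^Tx_{ia}=1$. For $a\ne b$, the inequality of arithmetic and geometric means gives

$$v_{ia}^Tx_{ib}=\frac{1-\zeta_a^T\zeta_b}{\sqrt{(1-|\zeta_a|^2)(1-|\zeta_b|^2)}}\ge1+\tfrac12|\zeta_a-\zeta_b|^2\ge1+2\varepsilon\ge\frac1{1-\varepsilon}.$$

Moreover $v_{ia}-\frac12v_i\in V$ and $x_{ia}-\frac12x_i\in X$. Hence

$$v_{ja}^Tx_{ib}\ge\tfrac14\,v_j^Tx_i.\tag{7}$$

We may multiply all multipliers of one cell by a positive number and divide all its input vectors by the same number. Do this so that each body

$$\Gamma_i=\{x\in\operatorname{cl}X:v_i^Tx\le1\}$$

has volume 1. Draw an arc from $i$ to $j\ne i$ if $v_j^Tx_i<8$. We claim that $\lesssim1$ arcs leave each node.

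Let $P_i$ be the set $P_0$ of Lemma A2 for the $i$th cell, after rescaling, and put $D_i=\operatorname{conv}(P_i\cup\{\pm x_i\})$. This is a double pyramid whose halves have the same height as the pyramid $\Gamma_i$. By Lemma A2(a), $\operatorname{vol}D_i\ge2^{-p}$. With $\omega$ the volume of the Euclidean unit ball of $E^p$, fact (VI) gives

$$\operatorname{vol}(9D_i^\circ)\lesssim\omega^2.\tag{8}$$

Since $d(\bar v_j,v_j)\le1$, we can scale $\bar v_j$ so that $e^{-1}v_j^Tx\le\bar v_j^Tx\le v_j^Tx$ on $X$. Put

$$\Pi_j=\bar v_j+\tfrac1{30}(\Gamma_j-\Gamma_j)^\circ.$$

By (IV) and (VI),

$$\operatorname{vol}\Pi_j\gtrsim\omega^2.\tag{9}$$

Every $v\in\Pi_j$ satisfies

$$|(v-\bar v_j)^Tx|\le\tfrac1{30}v_j^Tx\le\tfrac1{10}\bar v_j^Tx\qquad(x\in X).$$

A common point of $\Pi_j$ and $\Pi_l$ would thus give $d(\bar v_j,\bar v_l)\le2\log(11/9)<1$. So the $\Pi_j$ are disjoint.

Suppose there is an arc from $i$ to $j$. Then every $v\in\Pi_j$ is nonnegative on $\operatorname{cl}X$ and has $v^Tx_i\le9$. For $g\in P_i$ we have $x_i\pm g\in\operatorname{cl}X$, so $|v^Tg|\le9$. Hence $\Pi_j\subset9D_i^\circ$. Comparing (8) and (9) proves the claim.

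Color the graph with $\lesssim1$ colors, and keep the color class with the most pairs. It has

$$\gtrsim\sum_i\sqrt{N(Q_i,\varepsilon)}\ge A(\varepsilon)$$

pairs. By (7), products between different cells of this class are at least $2\ge1/(1-\varepsilon)$.

Q.E.D.

**Theorem 3.** There is an absolute constant $C$ such that, for all cones as in section 1 and $0<\varepsilon\le1/2$,

$$C^{-k}A(\varepsilon)B(\varepsilon)\le M(\varepsilon)\le C^kA(\varepsilon)B(\varepsilon).$$

These quantities are finite if and only if $V$ has finite diameter.

Proof: The upper bound is contained in Lemma 1.

Let $V$ have finite diameter. Then $A$ and $B$ are finite by (III) and (1). Take a cell $Q$ of $U$ attaining $B(\varepsilon)$, reduce the pair $(Q,Y)$, and apply Lemma A2. Put

$$u_b=\frac{w_0+h_b}{\sqrt{1+|\zeta_b|^2}},\qquad y_b=\frac{z_0+g_b}{\sqrt{1+|\zeta_b|^2}}.$$

There are $\gtrsim B(\varepsilon)$ such pairs, and $u_b^Ty_b=1$. By the Cauchy–Schwarz inequality,

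$$(1+\zeta^T\zeta')^2\le(1+|\zeta|^2)(1+|\zeta'|^2)-|\zeta-\zeta'|^2.$$

So for $b\ne b'$,

$$(u_b^Ty_{b'})^2\le1-\tfrac{16}{25}\cdot4\varepsilon\le(1-\varepsilon)^2.$$

Now take the pairs $(v_a,x_a)$ of Lemma 2. The DMU's $(x_a,y_b)$, with multipliers $(v_a,u_b)$, form an $\varepsilon$-distinguished family of size $\gtrsim A(\varepsilon)B(\varepsilon)$.

Finally let $V$ have infinite diameter. Since $d$ is a supremum of continuous functions, the relative interior of $V$ also has infinite diameter. Any two of its points are at finite distance, so finitely many cells cannot cover it, and $A=\infty$.

Given $\Delta$, choose $v,v'$ in the relative interior with $d(v,v')\ge\Delta$. The cone $V'$ that they span has finite diameter. On it, $d(v,\cdot)$ is continuous by (III) and takes every value in $[0,\Delta]$. So at least $\Delta/2$ cells are needed to cover $V'$. The finite case, applied to $V'\subset V$, gives $M(\varepsilon)\gtrsim\Delta$. Hence $M(\varepsilon)=\infty$.

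Q.E.D.

**Corollary 1.** If $V$ has infinite diameter, then $R^*(n)\ge1/32$ for all $n$. If $V$ has finite diameter, then for every $U$ both $R^*(n)$ and $R_{CR}(n)$ are of order $\min\{1,(\lambda n)^{-2/k}\}$, with constants depending only on the cones.

Proof: In the first case $r(n)=1$. In the second case, (1) gives $A=O(\varepsilon^{-(p-1)/2})$ and $B=O(\varepsilon^{-(q-1)/2})$. These orders are attained, because $A(\varepsilon)\ge\sqrt{N(V,\varepsilon)}$ and a cell centered at an interior point of a reduced cone has full dimension. So $M(\varepsilon)$ is of order $\varepsilon^{-(k-2)/2}$. Theorems 1 and 2 give the result.

Q.E.D.

**Corollary 2.** Let $X,Y$ be the positive orthants, and let

$$V=\{v>0:v_i\le e^av_l\text{ for all }i,l\},\qquad U=\{u>0:u_i\le e^bu_l\text{ for all }i,l\}.$$

Here $0<a<\infty$ and $0<b\le\infty$, and $b=\infty$ means that $U$ is the nonnegative orthant. Then for $0<\varepsilon\le1/2$,

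$$M(\varepsilon)\approx\Big(1+\frac{\max(a,a^2)}\varepsilon\Big)^{(m-1)/2}\Big(1+\frac{\min(b,1)}\varepsilon\Big)^{(s-1)/2}.$$

If $a,b\ge1$, then $R^*(n)$ and $R_{CR}(n)$ are given by (3) up to absolute constants. The same risk formula holds for the CCR model when the admissible inputs are those with $x_i\le e^ax_l$ for all $i,l$, where $a\ge1$.

Proof: Taking logarithms identifies the rays of $V$ isometrically with a ball of radius $a$ in $E^m$ modulo constant vectors, under the norm $\max_i-\min_i$. So $N(V,\varepsilon)\approx(1+a/\varepsilon)^{m-1}$.

If $a\le1$, then $V$ is one cell and $A=\sqrt{N(V,\varepsilon)}$. If $a\ge1$, then $\lesssim a^{m-1}$ cells cover $V$, and (1) gives $A\lesssim(a/\sqrt\varepsilon)^{m-1}$. Conversely, (1) shows that every covering has

$$\sum_i\sqrt{N(Q_i,\varepsilon)}\gtrsim\varepsilon^{(m-1)/2}N(V,\varepsilon)\approx(a/\sqrt\varepsilon)^{m-1}.$$

The cell of $U$ centered at $(1,\dots,1)$ is a ball of radius $\min(b,1)$, and it is all of $U$ if $b\le1$. With (1), this determines $B$.

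For $a,b\ge1$ put $\delta=(a^{m-1}/\lambda n)^{2/k}$. Then

$$\varepsilon\Big(\frac{\delta}{C'\varepsilon}\Big)^{k/2}\le\frac{M(\varepsilon)}{\lambda n}\le\varepsilon\Big(\frac{C'\delta}{\varepsilon}\Big)^{k/2}$$

with $C'$ absolute. Since $k\ge2$, it follows that $\min(1,\delta/C')\le r(n)\le\min(1,2C'\delta)$.

For the last assertion, note that Definition 3 is symmetric in the multipliers and the data. We may therefore exchange $(V,U)$ with $(X,Y)$. The metrics are then the ones just considered.

Q.E.D.

The abstract of [1] allows infinitely many DMU's. The next theorem says how many are needed to stand for all of them.

**Theorem 4.** Let $V$ have finite diameter and $0<\varepsilon\le1/4$. Every nonempty compact set $\Omega\subset X\times Y$ has a subset $\Omega'$ of size $\lesssim A(\varepsilon)B(\varepsilon)$ such that

$$\max_{\Omega'}\rho_w\ge(1-\varepsilon)\max_\Omega\rho_w\qquad\text{for all }w\in V\times U.\tag{10}$$

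In particular, cone ratio scores computed against $\Omega'$ and against $\Omega$ agree within the factor $1-\varepsilon$. For some $\Omega$, every subset satisfying (10) has size $\gtrsim A(\varepsilon)B(\varepsilon)$.

Proof: Start with any $w_1$ and a maximizer of $\rho_{w_1}$ on $\Omega$. As long as (10) fails at some $w_j$, add a maximizer $(x_j,y_j)$ of $\rho_{w_j}$ on $\Omega$. Scale each $u_j$ so that $\rho_{jj}=1$. The family satisfies (4), so Lemma 1 bounds the number of steps.

For the converse, let $\Omega$ be a largest $2\varepsilon$-distinguished family. No member can be omitted. By Theorem 3 and (1), $M(2\varepsilon)\approx A(\varepsilon)B(\varepsilon)$.

Q.E.D.

With one input or one output, (10) describes an approximate convex Pareto set in the sense of Diakonikolas and Yannakakis [17], here for an arbitrary ordering cone. With one input and free output multipliers, the bound is $C^s\varepsilon^{-(s-1)/2}$. That case is known: the exponent is due to Dudley [12] and to Bronshtein and Ivanov [13], and the factor $C^s$ to Naszódi, Nazarov and Ryabogin [14]. Arya and Mount [15] give volume-sensitive bounds of square root type for Euclidean approximation in fixed dimension. Theorem 4 supplies the dependence on the cones, with a matching lower bound for each of them.

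## 4. Efficiency Measurement When the Cones Are Unknown

In applications the cones are supplied by expert judgment. We now show that the data can nearly replace this judgment. Penalized choice among polytopes was used for uniform samples by Brunel [18]. The first step of the proof is an $\varepsilon$-net estimate of the kind introduced in [19].

Call a pair $(v,u)\in E^{m+s}$ *enveloping* if $0<u^Ty_j\le v^Tx_j$ for all $j$. Let $n\ge2$ and $L=4(m+s)(\log n)/\lambda$. Consider the problem

$$
(AP)\quad\begin{cases}\max\ \sum_{j=1}^n\theta_{S'}(x_j,y_j)-2L|S'|\\ \text{s.t. } S'\text{ is a finite nonempty set of enveloping pairs.}\end{cases}
$$

Let $\hat S$ come within 1 of the supremum, and put $\tilde\theta_j=\theta_{\hat S}(x_j,y_j)$. Rational pairs suffice, so $\hat S$ can be chosen measurably. The problem involves $\lambda$ but no cone. It is not a convex program, and we make no claim about the cost of solving it.

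**Theorem 5.** Simultaneously for all cones $V,U,X,Y$, the risk of $\tilde\theta$ is at most

$$r\Big(\frac{n}{35(m+s)\log^2n}\Big),$$

where $r$ is the function of Definition 3 for those cones.

Proof: For a pair $w=(v,u)$ with all $v^Tx_j$ and $u^T\bar y_j$ positive, put

$$g_j(w)=\Big(1-\frac{v^Tx_j}{u^T\bar y_j}\Big)_+,\qquad\bar g_j(w)=\frac{\lfloor ng_j(w)\rfloor}n.$$

These functions do not depend on the random scores. The vector $(\bar g_j(w))_j$ is determined by $n^2$ homogeneous linear inequalities in $w$. By Sauer's lemma it takes at most $(n^2+1)^{m+s}$ values.

If $w$ is enveloping, then $\theta_j\le1-\bar g_j(w)$ for all $j$. For a fixed vector $\bar g$, this has probability at most $\exp(-\lambda\sum_j\bar g_j)$ by (2). So with probability at least $1-1/n$, every enveloping $w$ satisfies

$$\sum_j\big(\rho_w(x_j,y_j)-\theta_j\big)_+\le\sum_jg_j(w)\le1+\frac{(m+s)\log(n^2+1)+\log n}\lambda\le L.$$

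On this event $\sum_j(\tilde\theta_j-\theta_j)_+\le L|\hat S|$. Since $|t|=-t+2t_+$, the choice of $\hat S$ gives

$$\sum_j|\tilde\theta_j-\theta_j|\le\sum_j\big(\theta_j-\theta_{S'}(x_j,y_j)\big)+2L|S'|+1\tag{11}$$

for every feasible $S'$.

We now choose $S'$ inside the true set $S$, all of whose members are enveloping. Fix $\varepsilon$ with $M=M(\varepsilon)<\infty$, and fix $\tau\in(0,1)$. For each $j$ take $w_j\in S$ with $\rho_{w_j}(x_j,\bar y_j)\ge1-\tau$. Draw an arc from $j$ to $l\ne j$ if

$$\rho_{w_j}(x_l,\bar y_l)>(1-\varepsilon)\,\rho_{w_j}(x_j,\bar y_j).$$

A set of nodes with no arcs among them gives an $\varepsilon$-distinguished family. So if an induced subgraph has $n'$ nodes and largest out-degree $D$, the coloring fact gives $n'\le(2D+1)M$. Some node of that subgraph, together with its targets, therefore makes up at least $n'/(2M)$ of its nodes.

Put the multiplier pair of such a node into $S'$, delete the node and its targets, and repeat. All nodes are deleted after at most $2M\log n+1\le4M\log n$ steps. The resulting set satisfies

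$$\theta_{S'}(x_j,y_j)\ge(1-\varepsilon)(1-\tau)\theta_j\qquad\text{for all }j.$$

Insert this in (11) and let $\tau\to0$. On the exceptional event the mean error is at most 1. The expected mean error is thus at most

$$\varepsilon+\frac{8LM\log n+2}n\le\varepsilon+\frac{35(m+s)M(\varepsilon)\log^2n}{\lambda n}.$$

It is also at most 1.

Q.E.D.

## Appendix

For convex sets $F,G\subset E^j$ with $j\le k$, let $\mathcal N(F,G)$ be the least number of translates of $G$ that cover $F$. Write $F\sim G$ if $\mathcal N(F,G)\lesssim1$ and $\mathcal N(G,F)\lesssim1$. Covering numbers are submultiplicative, so replacing either argument by an equivalent set changes them only within $\approx$.

A set is called symmetric if $F=-F$. Its polar is $F^\circ=\{z:w^Tz\le1\text{ for all }w\in F\}$. The Euclidean unit ball is $B_2$. We use the following published results; apart from Stein's, all can be found in [22].

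(IV) Every convex body $F\subset E^j$ has a point $o$, which we call a *center*, such that $F_o=(F-o)\cap(o-F)$ has volume at least $2^{-j}\operatorname{vol}F$ (Stein [21]). Also $\operatorname{vol}(F-F)\le4^j\operatorname{vol}F$ (Rogers and Shephard). Since $F_o\subset F-F$, comparison of volumes gives $F\sim F_o\sim\frac14F_o\sim F-F$. Lower-dimensional sets are treated within their affine hulls.

(V) Every symmetric convex body $F$ has a symmetric ellipsoid $\mathcal E$ with $F\sim\mathcal E$ and $F^\circ\sim\mathcal E^\circ$ (Milman). For symmetric convex bodies, $F\sim G$ implies $F^\circ\sim G^\circ$ (König and Milman).

(VI) Every symmetric convex body satisfies $\operatorname{vol}F\cdot\operatorname{vol}F^\circ\approx(\operatorname{vol}B_2)^2$ (Blaschke and Santaló; Bourgain and Milman).

Part (i) of the next lemma combines (V) with the device of adding a point to its normal, which is found in Minty [20] and in [12], [13].

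**Lemma A1.** Let $F,G\subset E^j$ be symmetric compact convex sets, $j\le k$, and let $\varepsilon>0$. Put $\mathcal N=\mathcal N(F,\varepsilon G^\circ)$.

(i) If pairs $(\xi_a,\eta_a)\in F\times G$ satisfy $(\xi_a-\xi_b)^T(\eta_a-\eta_b)\ge\varepsilon$ for $a\ne b$, then their number is $\lesssim\sqrt{\mathcal N}$.

(ii) There are $\gtrsim\sqrt{\mathcal N}$ pairs $(h_a,g_a)\in F\times G$, and Euclidean vectors $\zeta_a$, such that $h_a^Tg_b=\zeta_a^T\zeta_b$ for all $a,b$ and $|\zeta_a-\zeta_b|\ge\sqrt\varepsilon$ for $a\ne b$.

Proof: Reducing as in (II), we may assume that $F$ and $G$ are bodies. The case of dimension zero is trivial.

Let $\Lambda_FB_2$ and $\Lambda_GB_2$ be their ellipsoids from (V). Take a singular value decomposition $\Lambda_F^T\Lambda_G=O\Sigma O'^T$, with singular values $\sigma_i$, and put

$$\Phi=\Sigma^{1/2}O^T\Lambda_F^{-1},\qquad\Psi=(\Phi^T)^{-1},\qquad\mathcal E=\Sigma^{1/2}B_2.$$

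Then $(\Phi\xi)^T(\Psi\eta)=\xi^T\eta$, and

$$\Phi F\sim\mathcal E\sim\Psi G,\qquad\Phi G^\circ=(\Psi G)^\circ\sim\mathcal E^\circ.$$

An ellipsoid with semiaxes $a_i$ has covering number $\approx\prod_i\max(1,a_i)$ with respect to $B_2$. Therefore

$$\mathcal N\approx\mathcal N(\mathcal E,\varepsilon\mathcal E^\circ)\approx\prod_i\max(1,\sigma_i/\varepsilon)\approx\mathcal N(\mathcal E,\sqrt\varepsilon B_2)^2.\tag{12}$$

(i) Since $|\alpha+\beta|^2\ge4\alpha^T\beta$, the points $\Phi\xi_a+\Psi\eta_a$ are at least $2\sqrt\varepsilon$ apart. They lie in $\Phi F+\Psi G$, which is covered by $\lesssim1$ translates of $2\mathcal E$. Now apply (12).

(ii) By (12), $\mathcal E$ contains $\gtrsim\sqrt{\mathcal N}$ points at least $2\sqrt\varepsilon$ apart. Cover $\mathcal E$ by $\lesssim1$ translates of $\Phi F$, and also by $\lesssim1$ translates of $\Psi G$. Then $\gtrsim\sqrt{\mathcal N}$ of the points, say $\beta_1,\beta_2,\dots$, lie in a single translate of each. By symmetry and convexity,

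$$\zeta_a=\tfrac12(\beta_a-\beta_1)\in\Phi F\cap\Psi G.$$

Take $h_a=\Phi^{-1}\zeta_a$ and $g_a=\Psi^{-1}\zeta_a$.

Q.E.D.

**Lemma A2.** Let $(W,Z)$ be a reduced pair of rank $j\le k$, let $W$ have diameter at most 2, and let $0<\varepsilon\le1/2$. There is a base pair $w_0\in\operatorname{Int}W$, $z_0\in\operatorname{Int}Z$ with $w_0^Tz_0=1$ and the following properties.

(a) For $P=\{z\in\operatorname{cl}Z:w_0^Tz=1\}$, the set $P_0=(P-z_0)\cap(z_0-P)$ has at least $2^{-(j-1)}$ times the $(j-1)$-dimensional volume of $P$.

(b) There are $\gtrsim\sqrt{N(W,\varepsilon)}$ pairs $(h_a,g_a)$, and Euclidean vectors $\zeta_a$, such that

$$h_a^Tz_0=w_0^Tg_a=0,\qquad w_0\pm2h_a\in W,\qquad z_0\pm2g_a\in Z,$$

$$h_a^Tg_b=\zeta_a^T\zeta_b,\qquad|\zeta_a|<\tfrac12,\qquad|\zeta_a-\zeta_b|\ge2\sqrt\varepsilon\quad(a\ne b).$$

Proof: If $j=1$, take the single pair $h=g=0$. Let $j\ge2$ and fix $z_1\in\operatorname{Int}Z$. The section $\{w\in\operatorname{cl}W:w^Tz_1=1\}$ is compact. Let $w_0$ be a center of it, and let $F_1$ be the corresponding symmetric body from (IV). Then $w_0\in\operatorname{Int}W$, so $P$ is compact. Let $z_0$ be a center of $P$. This gives (a).

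The map $\pi h=h-(h^Tz_0)w_0$ takes $z_1^\perp$ isomorphically onto $z_0^\perp$, and it preserves products with vectors of $w_0^\perp$. We regard $z_0^\perp$ and $w_0^\perp$ as dual spaces and take polars accordingly. By (III), (IV) and (V),

$$N(W,\varepsilon)\approx\mathcal N\big(\pi F_1,\varepsilon(P-P)^\circ\big)\approx\mathcal N(\pi F_1,\varepsilon P_0^\circ).\tag{13}$$

For $h\in F_1$ we have $w_0\pm h\in\operatorname{cl}W$, so $|h^Tz_0|\le1$. Hence

$$w_0\pm\tfrac12\pi h=\tfrac12(w_0\pm h)+\tfrac12(1\mp h^Tz_0)\,w_0\in\operatorname{cl}W,$$

and so $w_0\pm\frac14\pi h\in\operatorname{Int}W$. Likewise $z_0\pm\frac12g\in\operatorname{Int}Z$ for $g\in P_0$.

Apply Lemma A1(ii) to $\frac18\pi F_1$ and $\frac14P_0$, with $4\varepsilon$ in place of $\varepsilon$. By (13), this gives all of (b) except the bound on $|\zeta_a|$. That bound follows from

$$0<(w_0+2h_a)^T(z_0-2g_a)=1-4|\zeta_a|^2.$$

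Q.E.D.
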